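# Equilibrium Congestion Control in Unknown Games: Sharp Thresholds for Collapse on Flow-Oblivious Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Karp et al. asked which equilibria arise when available bandwidth results from competition among flows. Huang, Liu and Pan modeled this competition as a repeated unknown game and showed how to learn the correlated equilibria of a single round. We ask whether a protocol can itself be an equilibrium. In our model, flows run a common protocol with real-valued rates over a link that treats all packets alike, and a flow's utility is its rate times the value of a packet. The flows know neither their number N nor the fraction B of the link's break-even load left free by constant background traffic. A protocol is an equilibrium if no flow gains long-run average utility by deviating, for any N ≥ 2 and any B. We prove that every equilibrium gives zero utility whenever B ≤ 2/e² ≈ 0.27, even when only two flows are present. The threshold is e⁻² if deviations are limited to swap functions, and e⁻ᵉ if they are limited to constant rates. All three constants are sharp on every memoryless monotone link satisfying a continuity condition. For the severe-cost link of Karp et al., we characterize all continuous equilibrium payoff functions and construct one equilibrium that is best for every N and B. Finally, we consider large networks with strongly concave rate utilities and additive congestion prices. There, averaged over environments, every approximate equilibrium sends at nearly the rates of Kelly's primal algorithm.**

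## I. Introduction

The owner of an end host can replace its congestion control algorithm. Papadimitriou [3] therefore asked of which game TCP is the Nash equilibrium. Karp et al. [2] studied one flow probing an unknown bandwidth, and left open the equilibria of the game among several such flows.

Huang, Liu and Pan [1] identified the information structure of this game. A flow knows neither the bandwidth nor the number of its competitors, and it observes only its own outcome. Their algorithm LUC has vanishing swap regret, so its empirical play approaches the correlated equilibria of one round. Regret, however, holds the rates of the other flows fixed. A flow that really changes its algorithm also changes those rates, since its competitors back off. Small regret thus does not say whether anyone would want to keep the algorithm.

We study protocols that no flow wants to replace, whatever the number of flows and the bandwidth turn out to be. The folk theorem of repeated games suggests that good ones exist: patient flows could measure the link, share it equally, and punish anyone who takes more. We show that this fails, and determine exactly what is possible instead.

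The reason is that a flow sending at a constant rate looks like background traffic. Suppose that $N$ flows share bandwidth $B$ and earn $V(N,B)$ each. A unit of traffic is then worth at least $NV(N,B)/B$. With bandwidth $(1+\delta)B$, one more flow can send $\delta B$ unnoticed. To deter it, the protocol must offer
$$V(N+1,(1+\delta)B)\ \ge\ N\delta\,V(N,B).$$
Apply this $K$ times with $\delta=\ln(1/B)/K$. The factors multiply to at least $K!\,\delta^K\ge(\ln(1/B)/e)^K$. Utilities are bounded, so $V(N,B)$ cannot be positive when $B<e^{-e}$. Incentives on crowded links therefore destroy all utility on links with few flows.

Our contributions are as follows.

- **Sharp collapse thresholds.** For per-packet utilities on any flow-oblivious link, including drop-tail with a buffer, equilibrium utility is zero up to a threshold on $B$. The threshold is $e^{-e}$, $e^{-2}$ or $2e^{-2}$ for constant, swap or arbitrary deviations. Each is sharp on every regular link, as defined in Sec. III (Theorem 1).
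- **An exact solution of the severe-cost game.** One family of inequalities characterizes the continuous equilibrium payoff functions. We find its largest solution explicitly and attain it with a protocol that uses only bandit feedback (Theorem 1).
- **Robustness.** A quantitative version holds for finite horizons, bounded populations, discrete rates and approximate equilibria (Theorem 2). On regular links, no algorithm with vanishing external regret against some rate below $e^{-e}$ is an equilibrium (Corollary 1).
- **General networks.** With strongly concave rate utilities, additive prices and many flows, Kelly's primal algorithm is an approximate equilibrium. Averaged over environments, every other approximate equilibrium has nearly the same rates (Theorem 3).

Sec. II discusses earlier work and Sec. III defines the game. Sec. IV presents the protocol and Sec. V the theorems. Sec. VI evaluates the bounds numerically, and Sec. VII concludes. The longer proofs are in the Appendix.

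## II. Related Works

**Game-theoretic Congestion Control:** Nagle [6] and Shenker [7] showed that selfish rate choices can be inefficient under FIFO service. Later work analyzed the choice of TCP parameters [8], window games [9], and incentives under fair queueing [10]. Avramopoulos [11] explained TCP as conditional cooperation in a repeated prisoner's dilemma. Our upper bounds cover all such history-dependent strategies, with arbitrary memory, probing and punishments. Christin et al. [12] argued that TCP can be an approximate equilibrium when there are many senders. Theorem 3 adds a uniqueness statement in the framework of Kelly et al. [13].

**False Identities:** The closest result is due to Mazorra and Della Penna [15, Proposition 3]. If $N$ agents share a known reward and can create identities for free, the best Sybil-proof rule pays out a fraction $N/2^{N-1}$ of it. The case $B'=B$ of our inequality (2) is their condition, and our optimum at $B=1$ equals theirs. That optimum is always positive, and it is fully efficient for two agents. The collapse appears when the reward is also unknown and an agent can hide as well as multiply. Discarding resources to create incentives is also used in [16]. Manipulating a rival's inference about an unknown state is known as signal jamming [17].

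**Equilibrium Learning:** Our solution concept is the learning equilibrium, or ex post equilibrium, of [4], [5]. Evaluating a deviation against opponents who react to it is the idea behind policy regret [18]. No-regret learners are known to be exploitable [19], whereas Theorem 1 constrains every protocol. Anti-folk theorems [20]–[22] show that noise hides small players in large games, and the averaging in Theorem 3 follows that idea. Theorem 1 needs neither noise nor discounting, and its conclusion applies to two flows. Our protocol borrows counting through collisions and collective punishment from multi-player bandits [23].

## III. Model and Problem Formulation

### A. Unknown Game on a Flow-Oblivious Link

An *environment* is a pair $(N,B)$, with $N\ge1$ flows and available bandwidth $B\in(0,1]$. Background traffic has constant rate $1-B$. In round $t$, flow $i$ chooses a rate $x_i^t>0$, and the total load is
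$$Y_t=1-B+\sum_{i=1}^N x_i^t .$$
The link returns a per-packet value $\varphi_t\in[-g,1]$, where $g\ge0$ is a constant. Flow $i$ observes its utility $x_i^t\varphi_t$, and hence $\varphi_t$. The link may also announce a common signal, such as the delay or $Y_t$ itself.

The link is *flow-oblivious* if two conditions hold. First, the conditional law of its output in round $t$ depends only on $Y_1,\dots,Y_t$ and its earlier outputs. Second, it has a break-even load, normalized to $1$: for some constant $Q\ge0$, every horizon $T$ and every bounded, adaptively chosen load sequence,
$$\mathbf E\sum_{t=1}^T (Y_t-1)\varphi_t\le Q. \tag{1}$$

A link is *regular* if $\varphi_t=\varphi(Y_t)$, where $\varphi$ is nonincreasing, positive on $[0,1)$, continuous on $[0,1]$, and has right limit $0$ at $1$. A regular link satisfies (1) with $Q=0$.

**Severe link.** Take $\varphi(y)=\mathbf 1[y\le1]$. All packets arrive if the rates sum to at most $B$, and none arrive otherwise. This is the multi-flow version of the severe cost in [2], with an unknown capacity $B\le1$. It is regular, and utility equals throughput.

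**Drop-tail link.** A delivered packet is worth $1$ and a lost packet costs $g>0$. Choose units so that the service rate is $C=g/(1+g)$, and let the buffer have size $Q$. Starting from backlog $L_0=0$, set
$$A_t=\min\{Y_t,\,C+Q-L_{t-1}\},\qquad L_t=(L_{t-1}+A_t-C)^+ .$$
A fraction $s=A_t/Y_t$ of each flow is admitted, so $\varphi_t=(1+g)(s-C)$.

To verify (1), we show $(Y_t-1)\varphi_t\le A_t-C$. This is clear if $A_t=Y_t$. Otherwise $A_t\ge C$. For fixed $s$, the function $A\mapsto(A/s-1)(1+g)(s-C)$ has slope $1+g-g/s\le1$ and is nonpositive at $A=C$, which gives the claim. Finally, $\sum_{t\le T}(A_t-C)\le L_T\le Q$. Without a buffer, this link is regular.

### B. Problem Formulation

A *protocol* $\pi$ is a measurable rule that chooses bounded rates from a flow's observations and private random bits. It may depend on the link but not on $(N,B)$. Let $V_T(N,B)$ be a flow's expected average utility over $T$ rounds when all flows run $\pi$. Let $U_T(\sigma;N,B)$ be the same quantity for a flow that runs $\sigma$ while the others run $\pi$. The *value* of $\pi$ is $V=\limsup_T V_T$.

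We consider three classes $D$ of deviations. The first two are the comparators of external and swap regret, now evaluated with the other flows reacting.

- $\mathrm{ext}$: send at a constant rate.
- $\mathrm{swa}$: run $\pi$ on the observed link outputs, and send $F(x)$ when it recommends $x$, for a fixed function $F$.
- $\mathrm{all}$: run any protocol.

**Definition 1.** *A protocol is a $D$-equilibrium if, for all $N\ge2$ and $B\in(0,1]$,*
$$\limsup_{T\to\infty}\Big(\sup_{\sigma\in D}U_T(\sigma;N,B)-V_T(N,B)\Big)\le0 .$$

The profitable deviation may depend on the environment, as when a user knows her own link. Nothing is required of a flow that is alone.

The equilibrium values will be described by the following inequalities. Put
$$\mathcal M_{\rm ext}(N)=\{N-1\},\quad \mathcal M_{\rm swa}(N)=\{N-1,N\},\quad \mathcal M_{\rm all}(N)=\{N-1,N,N+1,\dots\}.$$

**Definition 2.** *A function $W$ on environments is $D$-admissible if $W(N,B)\le B/N$ everywhere and*
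$$W(N,B)\ \ge\ \Big(\frac{MB}{B'}-N+1\Big)W(M,B') \tag{2}$$
*for all $N\ge2$, $M\in\mathcal M_D(N)$ and $0<B'\le B\le1$.*

Here $(M,B')$ is the environment that a deviator makes the other flows believe in.

## IV. The CMS Algorithm

The Count–Measure–Share (CMS) algorithm turns an admissible function into an equilibrium on a regular link. It has two parameters.

- A nonnegative admissible function $W$ that is continuous in $B$. We extend it continuously by $W(N,B)=0$ for $B\le0$.
- An *operating point* $y_0\in(0,1]$, meaning that $\varphi(y_0)>0$ and $\varphi(y)<\varphi(y_0)$ for all $y>y_0$. On the severe link, $y_0=1$.

Each epoch has three phases. The flows first count themselves by overloading the link in random rounds. A deviator can add to this count but cannot erase another flow. They then probe the bandwidth one at a time, so a deviator can lower the estimate but cannot push it above the truth. Finally, they share the link for a fraction $p$ of the time and hold it just above break-even for the rest. The function $W$ sets $p$ so that neither distortion pays.

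**Algorithm 1** The CMS algorithm

```
 1: procedure CMS(W, y0)
 2:   for epoch j = 1, 2, 3, ... do
        // Count: j rounds
 3:     Pick one round uniformly at random.
          Send 2 in it, and 1/j² in the other rounds
 4:     Call a round busy if φ_t ≤ 0. Let M be the number of busy
          rounds, and rank the position of the picked round among them
        // Measure: j² rounds, indexed by (m,k) in {1,...,j}²
 5:     In round (m,k), send k/j if m = rank, and 1/j² otherwise
 6:     B̂ ← the largest k/j such that φ_t > 0 in round (m,k)
          for every m ≤ M, or 0 if there is none
        // Share: j³ rounds
 7:     b̂ ← B̂ − 1 + y0
 8:     p ← M·y0·W(M, b̂/y0)/b̂ if b̂ > 0 and M ≤ j − 2; else p ← 0
 9:     In the first ⌊p·j³⌋ rounds (open), send b̂/M and test
          whether φ(y0) ≤ φ_t ≤ φ(max{y0 − 2/j, 0})
10:     In the remaining rounds (closed), send (B̂ + 3/j)/M and test
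          whether φ_t ≤ 0
11:     As soon as a test fails, send 2 until the epoch ends
```

All rates lie in $(0,4]$, and $p\le1$ because $W(M,B)\le B/M$.

## V. Analytical Results

### A. Collapse Thresholds and Optimal Equilibria

Let $c_1=1$ and $c_K=K^K/(K-1)^{K-1}$ for $K\ge2$. For $K\ge N$ and $n\ge1$, define
$$G_K(N,B)=B^Kc_K^{K-N}\frac{(N-1)!}{(K-1)!},\qquad H_n(N,B)=\frac{(N-1)!}{(N+n)!\,(B^{-1/n}-1)^n},$$
with $H_n(N,1)=\infty$ for $n\ge1$, and $H_0(N,B)=B/N$. Set
$$W^{\rm ext}=\inf_{n\ge0}H_n,\qquad W^{\rm swa}=\inf_{K\ge N}\frac{G_K}{K},\qquad W^{\rm all}=\inf_{K\ge N}\frac{G_K}{2^{K-1}}, \tag{3}$$
$$\theta_{\rm ext}=e^{-e},\qquad \theta_{\rm swa}=e^{-2},\qquad \theta_{\rm all}=2e^{-2}.$$

**Theorem 1.** *Let $D\in\{\mathrm{ext},\mathrm{swa},\mathrm{all}\}$.*

1. *On every flow-oblivious link, every $D$-equilibrium has value $V\le W^D$. If $B\le\theta_D$, then $V(N,B)=0$ for all $N\ge2$, and $V(1,B)\le0$.*
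2. *On every regular link and for every $B_0\in(\theta_D,1]$, some $D$-equilibrium has $V(N,B)>0$ for all $N\ge1$ and $B\ge B_0$.*
3. *On the severe link, a nonnegative function that is continuous in $B$ is the value of a $D$-equilibrium if and only if it is $D$-admissible. In particular, one $D$-equilibrium attains $W^D$ in every environment.*

The proof uses three lemmas. Let $P_T(N,B)=\mathbf E\frac1T\sum_t\varphi_t$ when all flows run $\pi$. Since $\sum_i x_i^t=B+(Y_t-1)$, symmetry and (1) give
$$N\,V_T(N,B)\le B\,P_T(N,B)+Q/T. \tag{4}$$

**Lemma 1.** *On a flow-oblivious link, the value of a $D$-equilibrium is $D$-admissible.*

*Proof.* By (4) and $P_T\le1$, we have $V\le B/N$. A constant rate $h$ earns at least $-gh$. Letting $h\to0$ gives $V(N,B)\ge0$ for $N\ge2$, which is (2) for $M=N-1$ and $B'=B$.

In the remaining cases, put $k=M-N+1$. Let $\sigma$ simulate $k$ independent copies of $\pi$, pass the link outputs to each, and send the sum of their rates plus $B-B'$. This is a constant rate if $k=0$ and a swap deviation if $k=1$, so $\sigma\in D$.

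In environment $(N,B)$, the load is now $1-B'$ plus the rates of $M$ copies of $\pi$. By induction on $t$, these rates and the link outputs have the same joint law as in environment $(M,B')$ with no deviation. Therefore
$$U_T(\sigma;N,B)=k\,V_T(M,B')+(B-B')\,P_T(M,B'). \tag{5}$$
By (4), the right side is at least $(MB/B'-N+1)V_T(M,B')-O(1/T)$. The left side is at most $V_T(N,B)+o(1)$. The coefficient is nonnegative, so taking upper limits gives (2). □

**Lemma 2.** *$W^D$ is the pointwise largest $D$-admissible function. It is nonnegative and continuous in $B$, and $W^D(N,B)=0$ if and only if $B\le\theta_D$.*

**Lemma 3.** *On a regular link, let $y_0$ be an operating point and let $W$ be nonnegative, continuous in $B$ and $D$-admissible. Then CMS is a $D$-equilibrium, and*
$$\lim_{T\to\infty}V_T(N,B)=\varphi(y_0)\,y_0\,W\Big(N,\ 1-\frac{1-B}{y_0}\Big).$$

Both are proved in the Appendix. The formula for $W^{\rm all}$ comes from a chain of three kinds of deviation. Hidden flows raise the population to $K$, disguised extra traffic raises the bandwidth to $1$, and false identities bring the population back to two. Lemma 2 shows that no other chain gives a stronger bound. Lemma 3 shows that no other kind of deviation matters.

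*Proof of Theorem 1.* Part 1 follows from Lemmas 1 and 2. Part 3 follows from Lemmas 1–3 with $y_0=1$.

For part 2, choose $y_1\in(0,1)$ with $1-(1-B_0)/y_1>\theta_D$. Then $y_0=\max\{y\le1:\varphi(y)=\varphi(y_1)\}$ is an operating point with $y_0\ge y_1$. Apply Lemma 3 to $W^D$. □

**Corollary 1.** *On a regular link, a protocol whose expected external regret against some fixed rate $h<e^{-e}$ is $o(T)$ in every environment is not an $\mathrm{ext}$-equilibrium. If Definition 1 is also imposed for $N=1$, no equilibrium exists on such a link for any of the three classes.*

*Proof.* In either case, a lone flow at $B=e^{-e}$ has value at least $h\varphi(1-B+h)>0$ for some $h<B$. This contradicts part 1. □

The corollary covers LUC with these utilities whenever its action set contains such a rate. It is consistent with the regret bound of [1], which holds the other flows fixed.

**Remark.** The collapse also occurs for some nonlinear utilities. Consider the utility $x^\beta\varphi(Y)$ with $0<\beta\le1$, on a regular link with $\varphi\ge0$. The choice $\varphi(y)=(1-y)^+$ gives the power criterion [24]. Concavity gives $V_T\le(B/N)^\beta P_T$. The constant deviation of Lemma 1 then shows that $V^{1/\beta}$ is $\mathrm{ext}$-admissible for every $\mathrm{ext}$-equilibrium. Hence $V=0$ for $B\le e^{-e}$.

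### B. Finite Horizons, Finite Populations and Approximate Equilibria

Fix a packet size $\omega\ge0$. Call a rate in $(0,1]$ *allowed* if it is a multiple of $\omega$, or if $\omega=0$.

**Theorem 2.** *Consider any protocol on a flow-oblivious link. Fix $(N,B)$, integers $T,K\ge1$, and numbers $\alpha\ge1$ and $\epsilon\ge0$. Suppose that $\Delta:=\ln(1/B)-K\omega/B>0$ and that*
$$U_T(h;N',B')\le\alpha V_T(N',B')+\epsilon$$
*for every allowed constant rate $h$, every $N<N'\le N+K$ and every $B'\in[B,1]$. Then*
$$V_T(N,B)\le\Big(\frac{e\alpha}{\Delta}\Big)^K+\Big(\epsilon+\frac QT\Big)e^{\alpha K/\Delta}.$$

*Proof.* Let $\delta=\Delta/K$ and $B_0=B$. Let $h_j$ be $\delta B_j$, rounded up to a multiple of $\omega$ if $\omega>0$, and put $B_{j+1}=B_j+h_j$. Then $B_{j+1}\le B_j(1+\delta+\omega/B)$, so $B_K\le1$.

Write $v_j=\max\{V_T(N+j,B_j),0\}$ and $s=\alpha/\delta$. By (5) with $k=0$,
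$$h_jP_T(N+j,B_j)\le\alpha v_{j+1}+\epsilon .$$
Combining this with (4) gives
$$v_j\le\frac{s}{j+1}(v_{j+1}+\epsilon)+\frac QT\quad(j<K),\qquad v_K\le1+\frac QT .$$
Hence $v_0\le s^K/K!+(\epsilon+Q/T)\sum_{m\le K}s^m/m!$. The bound $K!\ge(K/e)^K$ finishes the proof. □

The proof uses the hypothesis in only $K$ environments, and only for rates at most $\Delta/K+\omega$. Take $\omega=0$, and let $T$ and then $K$ tend to infinity. It follows that tolerating long-run gains by any constant factor $\alpha$ still forces collapse for $B<e^{-e\alpha}$, even if deviators use only arbitrarily small rates. For such $B$ and small $\omega>0$, one can take $K$ proportional to $B/\omega$. The first term is then exponentially small in the available window, measured in packets.

### C. General Networks with Concave Utilities

Fix finitely many links $l$ and flow classes $r$. Class $r$ has a nonempty route with incidence vector $a_r$. Rates lie in an interval $I=[w_0,w_1]$ with $w_0>0$. For an integer scale $S\ge1$, link $l$ has price $\lambda_l(Y_l/S)$, where $\lambda_l:[0,\infty)\to[0,1]$ is nondecreasing and Lipschitz.

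Let $q_r$ be the sum of the prices on route $r$. A flow of class $r$ earns and observes $v_r(x)-xq_r$, where $v_r\in C^2(I)$ and $v_r''\le-\mu<0$. A protocol now consists of one rule for each class.

An environment $E=(n,z)$ lists the numbers of flows $n_r$ and the background loads $z_l$, so $Y=z+\sum_i x_ia_{r(i)}$. Let $\mathcal E$ be the set of environments with $n_r\in\{S+1,\dots,2S\}$ and $z_l\in[0,S]$. Put $\rho_r=n_r/S$. Let $x^*(E)$ maximize the objective of [13],
$$\Psi(x)=\sum_r\rho_rv_r(x_r)-\sum_l\int_0^{z_l/S+\sum_r\rho_ra_{rl}x_r}\lambda_l(y)\,dy,$$
over vectors with entries in $I$. Constants below depend only on the routes, $I$, the $v_r$ and the $\lambda_l$.

**Theorem 3.** *The following hold for all $S$ and $T$.*

1. *Suppose that, in every $E\in\mathcal E$, no flow gains more than $\epsilon\ge0$ in expected $T$-round average utility by switching to a constant rate in $I$. Then, for $E$ uniform on $\mathcal E$,*
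$$\mathbf E\,\frac1{TS}\sum_{t\le T}\sum_i\big(x_i^t-x^*_{r(i)}(E)\big)^2=O(\epsilon+1/S).$$
2. *Let every flow start at $w_0$ and update $x\leftarrow\Pi_I\big(x+\eta(v_r'(x)-q_r)\big)$, where $\Pi_I$ is the projection onto $I$ and $\eta>0$ is a sufficiently small constant. In every $E\in\mathcal E$, no unilateral deviation with rates in $I$ gains more than $O(1/S+1/T)$.*

The proof is in the Appendix. For the TCP utility $v_r(x)=-1/x$ of [14], an interior optimum satisfies $x_r^*=(q_r^*)^{-1/2}$, where $q_r^*$ is the route price at $x^*$. This gives a fluid-level answer to the question in [3]. The square-root law is an approximate equilibrium of this repeated game, and in the averaged sense above it is the only one.

## VI. Numerical Illustration

We report no experiments. Table I evaluates (3) for two flows on the severe link. A central controller would achieve utilization $1$ in every cell.

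**TABLE I: Best equilibrium utilization $2W^D(2,B)/B$, rounded**

| Deviations | $B=1$ | $B=0.5$ | $B=0.2$ | $B=0.1$ | $B=0.05$ |
|---|---|---|---|---|---|
| Constant rates | 1 | 0.67 | 0.23 | 0.028 | 0 |
| Swap functions | 1 | 0.50 | 0.044 | 0 | 0 |
| Arbitrary | 1 | 0.42 | 0 | 0 | 0 |

Small populations already force a near-total loss. The proof of $V\le G_K/2^{K-1}$ uses incentives only in environments with at most $K$ flows. Suppose that a protocol resists arbitrary deviations for two to ten flows. Then two flows at $B=0.1$ get less than $1.1\times10^{-7}$ each, against a fair share of $0.05$.

## VII. Conclusion

We determined the best ex post equilibria of the multi-flow severe-cost game and found collapse thresholds common to all regular links. With per-packet utilities on a flow-oblivious link, no amount of learning or punishment makes a protocol both efficient and immune to deviation in every environment.

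The collapse theorem does not cover routers that separate flows, or equilibria that need only hold on average under a known prior. The CMS algorithm assumes a common starting round, and we do not claim that its punishments are subgame perfect. Finding the least router support that prevents the collapse remains open.

## Appendix

### A. Proof of Lemma 2

For $M=N-1$, inequality (2) reads
$$W(M+1,rB')\ge M(r-1)\,W(M,B'),\qquad 1\le r\le1/B'. \tag{6}$$

**Upper bound for ext.** Let $W$ be admissible and $B<1$. Apply (6) $n$ times from $(N,B)$ with $r=B^{-1/n}$. The chain ends at $W(N+n,1)\le1/(N+n)$, so $W(N,B)\le H_n(N,B)$. The bound by $H_0$ is part of the definition, and the case $B=1$ needs nothing more.

**Admissibility for ext.** Clearly $W^{\rm ext}\le B/N$. Let $r=B/B'>1$, since the case $r=1$ is trivial. It suffices to show that
$$M(r-1)H_{n+1}(M,B')\le H_n(M+1,B)\qquad\text{for all }n\ge0.$$
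For $n=0$, this says $(B-B')/(1-B')\le B$, which is true. For $n\ge1$ it is trivial when $B=1$, and otherwise it says
$$(r-1)(B^{-1/n}-1)^n\le\big((B')^{-1/(n+1)}-1\big)^{n+1}.$$
This is Jensen's inequality for the concave function $s\mapsto\ln(e^s-1)$.

For the other two classes, put $d_K=K$ for swa and $d_K=2^{K-1}$ for all. We use two elementary facts for $K\ge2$. The sequence $c_K/K=(1+\frac1{K-1})^{K-1}$ is increasing and at least $2$. Also,
$$\min_{r>1}\frac{r^K}{r-1}=c_K, \tag{7}$$
with the minimum at $r=K/(K-1)$.

**Upper bound for swa and all.** Let $W$ be admissible and $K\ge2$. Applying (2) $n$ times with $M=N=K$ and ratio $B^{-1/n}$ gives
$$W(K,1)\ge\big(1+K(B^{-1/n}-1)\big)^nW(K,B).$$
Letting $n\to\infty$, we get $W(K,B)\le B^KW(K,1)$.

For swa, $W(K,1)\le1/K$. For all, (2) gives $W(j,1)\ge2W(j+1,1)$ for $j\ge2$, and $W(2,1)\le1/2$. In both cases,
$$W(K,B)\le B^K/d_K. \tag{8}$$
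This also holds for $K=1$.

We now show $W(N,B)\le G_K(N,B)/d_K$ by induction on $K\ge N$. The case $K=N$ is (8). For $K>N$, put $\tilde B=B\,(K/(K-1))^{K-N}$.

If $\tilde B\le1$, apply (6) $K-N$ times with $r=K/(K-1)$, and then (8):
$$W(N,B)\le(K-1)^{K-N}\frac{(N-1)!}{(K-1)!}\cdot\frac{\tilde B^K}{d_K}=\frac{G_K(N,B)}{d_K}.$$

If $\tilde B>1$, then
$$\frac{G_K(N,B)}{G_{K-1}(N,B)}=B\Big(\frac{c_K}{c_{K-1}}\Big)^{K-1-N}\frac{c_K}{K-1}\ge2\tilde B>2\ge\frac{d_K}{d_{K-1}},$$
so the bound for $K-1$ implies the bound for $K$.

**Admissibility for swa and all.** The term $K=N$ gives $W^D(N,B)\le B^N/d_N\le B/N$. Fix $K\ge N\ge2$ and $r=B/B'\ge1$. We must show that
$$G_K(N,B)/d_K\ge(Mr-N+1)\,W^D(M,B').$$
For $M\ge N$, Bernoulli's inequality gives
$$r^M2^{M-N}\ge\big(1+M(r-1)\big)(1+M-N)\ge Mr-N+1. \tag{9}$$
There are three cases.

- If $M=N-1$, then (7) gives
$$\frac{G_K(N,B)}{G_K(M,B')}=\frac{Mr^K}{c_K}\ge M(r-1)=Mr-N+1 .$$
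- If $N\le M\le K$, then $c_K\ge2K$ gives
$$\frac{G_K(N,B)}{G_K(M,B')}=r^K\prod_{j=N}^{M-1}\frac{c_K}{j}\ge r^M2^{M-N},$$
and (9) applies.
- If $M>K$, then $D=\mathrm{all}$, and
$$\frac{G_K(N,B)}{2^{K-1}}\ge B^K2^{1-N}\ge B^M2^{1-N}=r^M2^{M-N}\,\frac{G_M(M,B')}{2^{M-1}}.$$
Again (9) applies.

**Thresholds.** Fix $N$. We have $c_K=eK\exp(-O(1/K))$, so Stirling's formula gives, as $K\to\infty$,
$$G_K(N,B)=\Theta\big(K^{1/2-N}(e^2B)^K\big).$$
For $B<1$, put $\Lambda=\ln(1/B)$. Then $(\Lambda/n)^n\le(B^{-1/n}-1)^n\le e^{\Lambda}(\Lambda/n)^n$. For fixed $B$, as $n\to\infty$, it follows that
$$H_n(N,B)=\Theta\big(n^{-N-1/2}(e/\Lambda)^n\big).$$
Thus the positive terms in (3) tend to $0$ if $B\le\theta_D$ and to $\infty$ if $B>\theta_D$. Their infimum vanishes exactly in the first case.

**Continuity.** Each term is nondecreasing and continuous in $B$, with values in $(0,\infty]$. For $B_0>\theta_D$, the terms therefore tend to infinity uniformly on $[B_0,1]$. On that interval $W^D$ is a minimum of finitely many of them, and is continuous. On $(0,\theta_D]$ it is zero. At $\theta_D$ it is continuous because it is nonnegative and, as an infimum of continuous functions, upper semicontinuous. □

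### B. Proof of Lemma 3

Fix $(N,B)$, and put
$$b=B-1+y_0,\qquad v=\varphi(y_0)\,y_0\,W(N,b/y_0),\qquad \bar\varphi_j=\varphi(\max\{y_0-2/j,0\}).$$
Then $\bar\varphi_j\to\varphi(y_0)$. Call a flow *compliant* if it runs CMS. Three observations hold whenever some flow is compliant.

- All compliant flows see the same outputs, so they agree on $M$, $\hat B$, $p$ and the tests.
- We have $\hat B\le B$. Indeed, a compliant flow has some rank $m\le M$, and a positive value in round $(m,k)$ requires $1-B+k/j\le1$.
- No flow earns more than $1$ in a round, because positive utility requires $Y_t\le1$. A compliant flow earns at least $-4g$.

Call epoch $j$ *good* if the compliant flows pick distinct rounds in line 3. This has probability at least $1-N^2/j$, whatever a deviator does.

**All flows comply.** Consider a good epoch with $j\ge N+2$ and $N/j^2<B$. Exactly the picked rounds are busy, so $M=N$. If $k/j\le B-1/j$, every round $(m,k)$ has load below $1$. Hence $B-2/j\le\hat B\le B$.

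An open round has load $y_0-(B-\hat B)\in[y_0-2/j,y_0]$. A closed round has load in $[1+1/j,1+3/j]$. No test fails.

The utility of a closed round tends to $0$, since $\varphi$ has right limit $0$ at $1$. The average utility over the epoch is therefore
$$\varphi(y_0)\,y_0\,W(N,\hat b/y_0)+o(1)=v+o(1),$$
by continuity of $W$. Epochs that are not good change the expected average by $O(1/j)$. The last incomplete epoch has $o(T)$ rounds. Thus $V_T\to v$.

**One flow deviates.** Let $N\ge2$ and $\sigma\in D$, and consider a good epoch. We first show that $p>0$ implies $M\in\mathcal M_D(N)$. The $N-1$ rounds picked by compliant flows are busy, so $M\ge N-1$. This settles $D=\mathrm{all}$.

A constant-rate deviator produces the same load in all other counting rounds. Either all of them are busy, so that $M=j$ and $p=0$, or none is, so that $M=N-1$.

A swap deviator sends the same rate in all counting rounds but one. The same argument gives either $M\ge j-1$ and $p=0$, or $M\le N$.

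Next we bound the deviator's utility. It earns at most $j+j^2$ in the first two phases. It earns at most $1$ in the first round that fails a test, and at most $0$ afterwards. It also earns at most $0$ in a closed round that passes its test.

In an open round that passes its test, $\varphi(Y_t)\ge\varphi(y_0)$ forces $Y_t\le y_0$. The deviator's rate is then at most $b-(N-1)\hat b/M$, which is nonnegative, and the packet value is at most $\bar\varphi_j$. If $p>0$, these rounds contribute at most
$$j^3p\,\bar\varphi_j\Big(b-\frac{(N-1)\hat b}{M}\Big)
=j^3\bar\varphi_jy_0\Big(\frac{Mb}{\hat b}-N+1\Big)W(M,\hat b/y_0)
\le j^3\bar\varphi_jy_0W(N,b/y_0).$$
The last step is (2), which applies because $0<\hat b\le b\le y_0$. If $p=0$, there are no open rounds and the final bound still holds.

Epochs that are not good add $O(j^2)$ in expectation. The deviator's expected utility in epoch $j$ is thus at most $j^3(v+o(1))$, uniformly in $\sigma$. Summing over epochs gives $\sup_{\sigma\in D}U_T(\sigma;N,B)\le v+o(1)$. □

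### C. Proof of Theorem 3

Rates and utilities are bounded, so we may assume that $S$ is large. On $\mathcal E$, the function $\Psi$ is $\mu$-strongly concave, and its gradient is $O(1/S)$-Lipschitz in $(n,z)$. Hence $x^*$ is unique and $O(1/S)$-Lipschitz in $(n,z)$. Let $Y^*$ and $q^*$ be the loads and route prices at $x^*$. Optimality gives $(v_r'(x_r^*)-q_r^*)(x-x_r^*)\le0$ for $x\in I$, so
$$v_r(x)\le v_r(x_r^*)+q_r^*(x-x_r^*)-\frac\mu2(x-x_r^*)^2. \tag{10}$$

**Part 1.** Let $V_r(E)$ and $\bar q_r(E)$ be the expected average utility and route price of class $r$ when all flows comply. These are defined outside $\mathcal E$ as well. If a class-$r$ flow sends the constant rate $x_r^*(E)$, the others behave as in the environment
$$E^r=\big(n-e_r,\ z+x_r^*(E)a_r\big),$$
where $e_r$ is a unit vector. The hypothesis gives
$$v_r(x_r^*(E))-x_r^*(E)\,\bar q_r(E^r)\le V_r(E)+\epsilon. \tag{11}$$

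Let $E$ be uniform on $\mathcal E$. Then $E^r\in\mathcal E$ with probability $1-O(1/S)$. On that event, $\rho_rx_r^*$ changes by $O(1/S)$ from $E$ to $E^r$.

For fixed $n$, the map $z\mapsto z+x_r^*(n,z)a_r$ keeps each point on its line parallel to $a_r$. Along that line it is increasing, with slope at least $1-O(1/S)$. By Fubini's theorem, the law of $E^r$ restricted to $\mathcal E$ has density at most $1+O(1/S)$ relative to the uniform law. Since $\rho_rx_r^*\bar q_r$ is bounded and nonnegative,
$$\mathbf E\big[\rho_rx_r^*(E)\bar q_r(E^r)\big]\le\mathbf E\big[\rho_rx_r^*(E)\bar q_r(E)\big]+O(1/S).$$
Multiplying (11) by $\rho_r$, summing over classes and averaging, we get
$$\mathbf E\sum_r\rho_r\big[v_r(x_r^*)-x_r^*\bar q_r(E)-V_r(E)\big]\le O(\epsilon+1/S). \tag{12}$$

The left side is the expected time average of $Z_t/S$, where, writing $r=r(i)$,
$$Z_t=\sum_i\big[v_r(x_r^*)-v_r(x_i^t)+(x_i^t-x_r^*)q_r^t\big].$$
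By (10),
$$Z_t\ge\frac\mu2\sum_i(x_i^t-x_r^*)^2+\sum_l(Y_l^t-Y_l^*)\big(\lambda_l(Y_l^t/S)-\lambda_l(Y_l^*/S)\big).$$
The last sum is nonnegative because prices are nondecreasing. Together with (12), this proves part 1.

**Part 2.** Compliant flows of the same class always have the same rate $x_r^t$. Without a deviator, their update is projected gradient ascent on $\Psi$ in the norm $\|x\|^2=\sum_r\rho_rx_r^2$. The function $\Psi$ is strongly concave with a Lipschitz gradient, uniformly over $\mathcal E$. For a small constant $\eta$, the update is therefore a contraction with a constant factor $\gamma<1$ and fixed point $x^*$.

One deviator changes each load by at most $w_1$, so it perturbs each update by $O(1/S)$. Hence $x^t$ and $q^t$ are within $O(\gamma^t+1/S)$ of $x^*$ and $q^*$.

By (10), a deviator of class $r$ earns at most $v_r(x_r^*)-x_r^*q_r^*+O(\gamma^t+1/S)$ in round $t$. By complying, it earns at least $v_r(x_r^*)-x_r^*q_r^*-O(\gamma^t)$. Averaging over $t\le T$ proves part 2. □
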